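# HOW MUCH FEEDBACK PREVENTS MODEL DETERIORATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that is greedily retrained on its users' feedback can end up worse than it started, even when the users share its objective. This *model deterioration* is known to occur under bandit feedback and to be impossible under full feedback. We study the range in between, where a fraction $\lambda$ of the interactions reveals the rewards of all answers.

No $\lambda<1$ is enough. With $K\ge3$ prompts, the worst-case fraction of the initial utility that survives retraining is exactly
$$\frac{\lambda^2}{1+(K-1)\lambda}\qquad\text{for }0\le\lambda<1,$$
and it jumps to $1$ at $\lambda=1$. Among runs that settle, it is exactly $1/K$ for every $K\ge2$ and every $\lambda\in(0,1)$. Both values are approached on sets of games of positive measure, without ties.

## 1 INTRODUCTION

Anonymous (2027) introduced a model of retraining in which users with hidden intents choose prompts strategically, and a designer responds to each prompt with the answer that has the best average reward so far. They showed that utility can fall when the designer sees only the rewards of the deployed answers. They also showed that it never falls when the designer sees the rewards of all answers.

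This contrast suggests a remedy. In their example, the harmful answer wins because its estimate is frozen. The designer could keep every estimate current by *auditing* a fraction $\lambda$ of the interactions, that is, by collecting ratings for all answers on them. We ask how much protection a given audit rate buys.

Table 1 gives the answer. We say that a run *settles* if its policies are eventually constant.

| | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| Runs that settle ($K\ge2$) | $0$ | $1/K$ | $1$ |
| All runs ($K\ge3$) | $0$ | $\lambda^2/(1+(K-1)\lambda)$ | $1$ |

Table 1: The infimum of long-run utility divided by initial utility. The last column is due to Anonymous (2027).

Auditing does provide a guarantee, which holds in every round and does not depend on the numbers of intents and answers. However, as $\lambda\to1$ the best guarantee tends to $1/K$. At an audit rate of 99%, a model that satisfies nearly everyone can still be retrained into one that satisfies about one user in $K$. A designer who discards the unaudited 1% of the data suffers no deterioration at all.

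Frozen estimates are therefore not needed for deterioration. It suffices that the deployed answer is observed slightly more often than its rivals. When its audience becomes harder to please, its average falls faster than theirs, and a slightly worse answer takes over. Our main construction repeats this small loss many times while preventing the better, abandoned answers from returning.

These are worst-case results, and our games grow as $\lambda\to1$. One case remains open. For $K=2$, $0<\lambda<1$ and runs that need not settle, we show only that the worst-case ratio lies between $\lambda^2/(1+\lambda)$ and $1/2$.

### 1.1 Related Work

**Model deterioration.** The game, the initial data, and the notions of robust and non-degenerate deterioration come from Anonymous (2027). They prove a tight factor-2 bound on the loss for trajectories with one switch, in games with three intents, two prompts and three answers. They do not bound the loss in general games or consider intermediate feedback.

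**Learning under user choice.** Each prompt resembles a learner that trains on the users who select it. Dean et al. (2022) and Su & Dean (2024) analyze such systems with total loss as a potential function, as in Lloyd's algorithm. Narang et al. (2026) show that individual learners can converge to models that are poor on the full population. These learners can evaluate any candidate model on their own users, which is full feedback in our terms. Our results show that a small departure from this assumption can cause a large loss of total utility.

**Unequal learning rates.** The closest mechanism is due to Banchio & Mantegazza (2022), who explain experiments of Asker et al. (2022). They show that algorithms which update played actions faster than unplayed ones can sustain dominated actions through recurrent switching, and that uniform learning rates prevent this. The same asymmetry drives our results. We study it under common interests and determine its exact worst-case cost for every ratio of the rates.

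**Pooled data.** A single step of our construction is an instance of Simpson's (1951) paradox. Crook et al. (2009) describe this hazard in online experiments whose traffic allocation changes over time. Reweighting to remove such bias is classical (Horvitz & Thompson, 1952).

## 2 MODEL AND PRELIMINARIES

**The retraining game.** There are finite sets of intents $I$ and answers $A$, and $K\ge2$ prompts. We identify each intent with one user. User $i$ gets reward $\mu_{i,a}\in[0,1]$ from answer $a$, and we write $\mu(S,a)=\sum_{i\in S}\mu_{i,a}$. A prompting policy $\pi_{\mathtt P}:I\to[K]$ and an answer policy $\pi_{\mathtt A}:[K]\to A$ give both sides the utility
$$u(\pi_{\mathtt P},\pi_{\mathtt A})=\sum_{i\in I}\mu_{i,\pi_{\mathtt A}(\pi_{\mathtt P}(i))}.$$
Its maximum is $u^*$. All Nash equilibria below are pure.

**Learning dynamics.** An instance also specifies a surjective initial prompting policy $\pi^0_{\mathtt P}$ and a number $n_0\ge1$ of initial samples per intent-answer pair. The *audience* of prompt $p$ in round $\tau$ is $I_p^\tau=\{i:\pi^\tau_{\mathtt P}(i)=p\}$.

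Fix an *audit rate* $\lambda\in[0,1]$. Put $\omega^0_{p,a}=n_0$. For $\tau\ge1$, put $\omega^\tau_{p,a}=1$ if $\pi^\tau_{\mathtt A}(p)=a$, and $\omega^\tau_{p,a}=\lambda$ otherwise. At the start of round $t\ge1$, the *weight*, *reward sum* and *estimate* of $a$ at $p$ are
$$N^t_{p,a}=\sum_{\tau=0}^{t-1}\omega^\tau_{p,a}|I_p^\tau|,\qquad R^t_{p,a}=\sum_{\tau=0}^{t-1}\omega^\tau_{p,a}\,\mu(I_p^\tau,a),\qquad \widehat\mu^t_{p,a}=\frac{R^t_{p,a}}{N^t_{p,a}}.\tag{1}$$
The designer deploys $\pi^t_{\mathtt A}(p)\in\arg\max_a\widehat\mu^t_{p,a}$. Each user then picks $\pi^t_{\mathtt P}(i)\in\arg\max_p\mu_{i,\pi^t_{\mathtt A}(p)}$. Let $u_t=u(\pi^t_{\mathtt P},\pi^t_{\mathtt A})$.

At $\lambda=0$ this is the deterministic bandit dynamics of Anonymous (2027), and at $\lambda=1$ it is full feedback. In between, (1) uses the expected counts and sums under random auditing, as is appropriate for a large population. Theorem 4.3 treats sampled audits.

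**Deterioration.** Let $W_0=u(\pi^0_{\mathtt P},\pi^1_{\mathtt A})$ and $W_\infty=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tu_t$. A run *deteriorates* if this limit exists and is less than $W_0$. The deterioration is *robust* if neither side ever faces a tie. A set of instances that differ only in $\mu$ is *non-degenerate* if it has positive Lebesgue measure. The infima in Table 1 range over all instances with $K$ prompts and all runs in which $W_0>0$ and $W_\infty$ exists.

## 3 UTILITY GUARANTEES

Since $W_0\le u^*$, the following results give the lower bounds in Table 1. They hold under any tie-breaking and are proved in Appendix B.

**Theorem 3.1.** *In every instance and every round $t\ge1$,*
$$u_t\ge\frac{\lambda^2}{1+(K-1)\lambda}\,u^*.$$

*Proof Sketch.* Compare each estimate with the average that full feedback would have produced on the same history. The deployed answer is overrated by a factor of at most $1/\lambda$. An answer is underrated only through the extra weight it received while deployed, and the answers of an optimal policy must share that extra weight. □

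**Theorem 3.2.** *If $\lambda>0$, a run that settles ends at a Nash equilibrium. Every Nash equilibrium has utility at least $u^*/K$.*

The next statement is the full-feedback theorem of Anonymous (2027, Theorem D.5), with the initial data included.

**Proposition 3.3.** *If $\lambda=1$, then $W_0\le u_1\le u_2\le\cdots$. The same holds for any $\lambda>0$ if the designer discards the unaudited data, so that the deployed answer also gets $\omega^\tau_{p,a}=\lambda$.*

## 4 DETERIORATION TO AN EQUILIBRIUM

**A single step.** Take $\lambda=1/2$, $n_0=1$, and the following rewards.

| $\mu_{i,a}$ | $x$ | $y$ | $h$ |
|---|---|---|---|
| $i_1$ | 0.99 | 1 | 0 |
| $i_2$ | 0.06 | 0 | 0.01 |
| $i_3$ | 0.02 | 0 | 0.01 |
| $i_4$ | 0 | 0 | 1 |

Users $i_3,i_4$ start at prompt 1, which deploys $h$. Users $i_1,i_2$ start at prompt 2, which deploys $x$. Thus $W_0=2.06$.

In round 1, user $i_3$ moves to prompt 2. Answer $x$ beats $y$ on both audiences that this prompt has seen. Yet the estimates become $2.12/5=0.424$ for $x$ and $1.5/3.5>0.428$ for $y$. The designer switches to $y$, users $i_2,i_3$ leave, and the run settles at utility $2.02$.

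**Accumulating the steps.** The loss from such a step shrinks as $\lambda\to1$. Nevertheless, repeated steps can cover the whole range allowed by Theorem 3.2.

**Theorem 4.1.** *Fix $K\ge2$, $n_0\ge1$ and $\lambda,\epsilon\in(0,1)$. There is a non-degenerate set of instances whose runs have no ties, settle at a strict Nash equilibrium, and satisfy*
$$W_0\ge(1-\epsilon)|I|,\qquad W_\infty\le(1/K+\epsilon)|I|.$$
*The game size is polynomial in $K$, $1/\epsilon$, $1/\lambda$ and $1/(1-\lambda)$.*

*Proof Sketch.* Every prompt but one runs through a *ladder* of answers $x_1,y_1,\dots,x_L,y_L$. Answer $x_k$ attracts users who are hard to please. It is then overtaken by $y_k$, a near-copy that neglects a small block of users. That block leaves, and users who are easy to please arrive. The estimates recover until $x_{k+1}$, which is very slightly better than $y_k$, takes over.

To keep old answers from returning, each pair $x_k,y_k$ also pleases a set of users given by a Hadamard codeword. Every other pair pleases only half of that set. The full proof is in Appendix C. □

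Without audits, even a run that settles can lose almost everything.

**Theorem 4.2.** *Fix $\lambda=0$, $K\ge2$ and $\epsilon\in(0,1/K)$. A non-degenerate set of instances has runs that settle and deteriorate robustly, with $W_\infty<K\epsilon W_0$.*

**Sampled feedback.** Theorem 4.1 survives noise. In the *sampled dynamics*, each intent is duplicated $D$ times, and all rewards, including the initial data, are independent Bernoulli samples. Each interaction is audited independently with probability $\lambda$, which yields a sample for every other answer. The designer uses plain averages, and users respond to mean rewards.

**Theorem 4.3.** *Fix an instance constructed in Theorem 4.1. With probability $1-e^{-\Omega(D)}$, the sampled dynamics chooses the same policies as the deterministic dynamics in all rounds.*

## 5 DETERIORATION BELOW EVERY EQUILIBRIUM

Theorem 3.1 leaves room for outcomes that are worse than every equilibrium. Such outcomes occur, and the bound is tight even for the long-run average.

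**Theorem 5.1.** *Fix $K\ge3$, $\lambda\in(0,1)$ and $\kappa>0$. A non-degenerate set of instances exhibits robust deterioration with*
$$W_\infty\le(1+2\kappa)\,\frac{\lambda^2}{1+(K-1)\lambda}\,W_0.$$

*Proof Sketch.* One initial answer $\mathsf a$ is worth about $w/\lambda$, and the other $K-1$ are worth about $w$ each. In round 1, crowds of users with almost no reward arrive at two prompts, and both switch to answers that are worse by a factor of about $\lambda$. Prompt 1 now deploys an answer $\mathsf b$ worth slightly more than $\lambda w$. All other prompts descend ladders and lose their valuable users to prompt 1.

The audits at prompt 1 repeatedly indicate that $\mathsf a$ is better than $\mathsf b$. But each deployment of $\mathsf a$ attracts a crowd, which lowers its estimate more than that of $\mathsf b$. So $\mathsf b$ is deployed in almost all rounds, and the ratio approaches $\lambda/(K-1+1/\lambda)$. The full proof is in Appendix D. □

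**Remark 5.2.** For small $\kappa$ these runs never settle, by Theorem 3.2. Unlike Theorem 4.1, the construction uses a large $n_0$, and most of its users get almost no reward. It needs a third prompt to hold the crowds initially.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The appendices prove all results. The only external result they use is Hoeffding's inequality.

# APPENDICES

## A DETAILS FROM PRELIMINARIES (SECTION 2)

### A.1 Removing Ties

Each construction specifies a *nominal* matrix $\mu^\circ$. It also gives each user a *priority order*, which breaks ties among her nominal rewards. Unspecified priorities are fixed arbitrarily. This gives each user a strict ranking of $A$.

Let $U_\zeta$ be the set of $\mu\in(0,1)^{I\times A}$ that induce these rankings and satisfy $\|\mu-\mu^\circ\|_\infty<\zeta$. We always choose $\zeta$ last.

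**Lemma A.1.** *For every $\zeta>0$, the set $U_\zeta$ is nonempty and open. For almost every $\mu\in U_\zeta$, the designer never faces a tie. Users face no ties when the deployed answers are distinct.*

*Proof.* The set is defined by strict inequalities. It contains $(1-\theta)\mu^\circ+\theta\xi$ for small $\theta>0$, where $\xi\in(0,1)^{I\times A}$ is any matrix inducing the rankings.

Given a finite sequence of policies, the equation $\widehat\mu^t_{p,a}=\widehat\mu^t_{p,b}$ with $a\ne b$ is linear in $\mu$. It is nontrivial because $I^0_p\ne\emptyset$. There are countably many such equations, so their solutions form a null set. The last claim holds because the rankings are strict. □

In all constructions we take $\mu\in U_\zeta$ outside this null set, and the deployed answers will be distinct. This gives non-degeneracy and the absence of ties.

### A.2 Comparing Two Answers

Fix $\lambda>0$, a prompt, and a block of consecutive rounds in which it deploys $a$. Let $V>0$ be the sum of the audience sizes over the block. Let $e(\cdot)$ and $e'(\cdot)$ be the estimates before and after the block. Let $f(\cdot)$ be each answer's average reward over these $V$ visits.

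**Lemma A.2.** *Let $b\ne a$ and suppose $e(a)>e(b)$.*

*(i) If $f(a)-f(b)\ge\lambda^{-2}\max\{e(a)-f(a),0\}$, then $e'(a)>e'(b)$.*

*(ii) Suppose $a$ and $b$ start with the same weight $N$, and put $r=V/N$. Then $e'(a)-f(a)=(e(a)-f(a))/(1+r)$, and*
$$(1+\lambda r)\big(e'(a)-e'(b)\big)=e(a)-e(b)+\lambda r\big(f(a)-f(b)\big)-(1-\lambda)r\big(e'(a)-f(a)\big).\tag{2}$$

*Proof.* (i) By (1), the starting weights satisfy $\lambda N_a\le N_b\le N_a/\lambda$. So $\alpha=V/(N_a+V)$ and $\beta=\lambda V/(N_b+\lambda V)$ satisfy $\lambda^2\alpha\le\beta\le\alpha$. We have
$$e'(a)=e(a)+\alpha\big(f(a)-e(a)\big),\qquad e'(b)<e(a)+\beta\big(f(b)-e(a)\big).$$
If $f(a)\ge e(a)$, the claim follows from $f(b)\le f(a)$ and $\beta\le\alpha$. Otherwise it follows from
$$\beta\big(e(a)-f(b)\big)\ge\lambda^2\alpha\big(f(a)-f(b)\big)\ge\alpha\big(e(a)-f(a)\big).$$

(ii) Rearrange $(1+r)e'(a)=e(a)+rf(a)$ and $(1+\lambda r)e'(b)=e(b)+\lambda rf(b)$. □

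## B PROOFS FOR UTILITY GUARANTEES (SECTION 3)

Let $A^*$ be the set of answers used by an optimal policy pair. Then $|A^*|\le K$ and $\sum_{a\in A^*}\mu(I,a)\ge u^*$.

### B.1 Proof of Theorem 3.1

We may assume $\lambda>0$. Put $\nu_0=n_0/\lambda$ and $\nu_\tau=1$ for $\tau\ge1$. For each $\tau$ and $p$, we have $\lambda\nu_\tau\le\omega^\tau_{p,a}\le\nu_\tau$, with equality on the left for all but at most one answer. Define
$$T=\sum_{\tau<t}\nu_\tau,\qquad\bar N_p=\sum_{\tau<t}\nu_\tau|I^\tau_p|,\qquad\bar R_{p,a}=\sum_{\tau<t}\nu_\tau\,\mu(I_p^\tau,a).$$
Let $b_p=\pi^t_{\mathtt A}(p)$, and let $\theta_p$ be its estimate. Since $\theta_p$ is the largest estimate at $p$,
$$\lambda\sum_{a\in A^*}\bar R_{p,a}\le\sum_{a\in A^*}R^t_{p,a}\le\theta_p\sum_{a\in A^*}N^t_{p,a}\le\big(1+(K-1)\lambda\big)\theta_p\bar N_p.$$
The audiences partition $I$, so $\sum_p\bar R_{p,a}=T\mu(I,a)$. Summing over $p$ gives
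$$\lambda Tu^*\le\big(1+(K-1)\lambda\big)\sum_p\theta_p\bar N_p.$$
On the other hand, $\pi^t_{\mathtt P}$ is a best response to $\pi^t_{\mathtt A}$, so
$$Tu_t\ge\sum_{\tau<t}\nu_\tau\,u(\pi^\tau_{\mathtt P},\pi^t_{\mathtt A})=\sum_p\bar R_{p,b_p}\ge\sum_p\theta_pN^t_{p,b_p}\ge\lambda\sum_p\theta_p\bar N_p.$$
The last two displays give the theorem. □

### B.2 Proof of Theorem 3.2

Suppose the run settles with audiences $S_p$. If $S_p\ne\emptyset$, then $\widehat\mu^t_{p,a}\to\mu(S_p,a)/|S_p|$ for every $a$. So the final answer at $p$ maximizes $\mu(S_p,\cdot)$, which is trivially true for empty $S_p$ as well. Users also best-respond, so the final pair is a Nash equilibrium.

At any equilibrium, the designer could deviate to a constant policy. Hence the utility is at least $\max_a\mu(I,a)\ge u^*/K$. □

### B.3 Proof of Proposition 3.3

In both cases the coefficient $\omega^\tau>0$ is the same for all prompts and answers. So $\pi^t_{\mathtt A}$ maximizes $\sum_{\tau<t}\omega^\tau u(\pi^\tau_{\mathtt P},\cdot)$. Adding the optimality inequalities for rounds $t$ and $t+1$ gives $u(\pi^t_{\mathtt P},\pi^{t+1}_{\mathtt A})\ge u_t$. The users' best response then gives $u_{t+1}\ge u_t$. It also gives $u_1\ge W_0$. □

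## C PROOFS FOR DETERIORATION TO AN EQUILIBRIUM (SECTION 4)

### C.1 The Ladder

We call prompt 1 the *host*. Each game will have a few designated *host answers*, together with a separate copy of the following construction for each prompt $p\ge2$.

**Parameters.** Let $\sigma=\lceil40/(1-\lambda)\rceil$, and let $\sigma'$ be the least power of two that is at least $4\sigma/\lambda^2$. Let $L=\lceil4K\sigma'/\epsilon\rceil$, and let $g$ be the least power of two that is at least $L$. Put
$$s=\sigma g,\quad z=\sigma'g,\quad w_k=(L-k+1)g+2z,\quad w=w_1,\quad\eta=\frac1{8L},\quad\delta=\frac{\lambda^2\eta}4.$$
These satisfy
$$(1-\lambda)s\ge40g,\qquad\lambda^2z\ge4s,\qquad4Kz\le\epsilon w.\tag{3}$$

**Users and answers.** The ladder's answers are $x_1,y_1,\dots,x_L,y_L$, in this order. Its users are:

- Blocks $G_1,\dots,G_L$ of $g$ users each. We write $G_{\ge k}=\bigcup_{j\ge k}G_j$.
- A set $Z=\mathbb F_2^d$ of $2^d=4z$ users. Fix distinct nonzero vectors $v_0,\dots,v_{L+1}$, and put $Z_k=\{i\in Z:\langle i,v_k\rangle=1\}$. Then $|Z_k|=2z$, and $|Z_j\cap Z_k|=z$ for $j\ne k$.
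- A set $E$ of $s$ *easy* users, with nominal reward 1 from every answer in the game.
- A set $H$ of $z+s$ *hard* users and a possibly empty set $B$ of *ballast* users, all with nominal reward 0 from every answer.
- One user $o$, with nominal reward $j\eta\le1/4$ from the $j$-th answer of the ladder.

Answer $x_k$ gives nominal reward 1 to $G_{\ge k}\cup Z_k$, a set of size $w_k$. Answer $y_k$ gives nominal reward 1 to $G_{\ge k+1}\cup Z_k$, a set of size $w_{k+1}$. All unspecified nominal rewards are zero.

**Routing.** The *target audiences* of $x_k$ and $y_k$ are, respectively,
$$X_k=G_{\ge k}\cup Z_k\cup H\cup B\cup\{o\},\qquad Y_k=G_{\ge k+1}\cup Z_k\cup Z_{k+1}\cup E\cup B\cup\{o\}.$$
The second formula also defines $Y_0$. Put $m_k=|Y_{k-1}|=w_k+z+s+|B|+1$. Then $|X_k|=m_k$, and $m_k$ decreases in $k$.

Each user gives first priority to the answers of her ladder whose target audience contains her. She gives second priority to the host answers.

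Suppose the host deploys a host answer and every other prompt deploys an answer of its own ladder. A user in her ladder's current target audience gets at least as much nominal reward there as anywhere else, so she goes there. Any other user of the ladder gets the same nominal reward at all prompts, so she goes to the host.

**Nominal totals.** Direct counting gives the following values of $\mu^\circ(S,\cdot)$.

- On $X_k$, answer $x_k$ has total $w_k+(2k-1)\eta$. Every answer other than $x_k$ and $y_k$ has total at most $w_k-z+1/4$.
- On $Y_k$ with $k\ge1$, answer $y_k$ has total $w_{k+1}+s+2k\eta$, and no target audience gives it more. For $k<L$, the total of $x_{k+1}$ is larger by $\eta$. Every other total is smaller by at least $\eta$: earlier answers give less to $o$, later answers miss $G_{k+1}$, and answers outside the ladder have total $s$.
- On $Y_0$, answer $x_1$ has the unique largest total, $w+s+\eta$.
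- On $Y_0$ and on every target audience, the total of $x_k$ is at most $w_k+s+1/4$, and it exceeds the total of $y_k$ by at most $g$.

### C.2 Descending the Ladder

The next lemma allows small errors in the audiences, which Appendix D will need.

Say that prompt $p$ is *ready* in round $t_0$ if $x_1$ has the highest estimate there, all answers of its ladder have the same weight $N_0$, and
$$\big|m_1\widehat\mu^{t_0}_{p,a}-\mu^\circ(Y_0,a)\big|\le\delta\quad\text{for every answer $a$ of the ladder.}$$
Say that round $t\ge t_0$ is *accurate* if $p$ deploys an answer of its ladder, $1\le|I^t_p|\le2N_0$, and the target audience $S$ of that answer satisfies
$$\left|\,|S|\,\frac{\mu(I_p^t,a)}{|I_p^t|}-\mu^\circ(S,a)\right|\le\delta\quad\text{for every }a\in A.$$

**Lemma C.1.** *Suppose the designer faces no ties and $p$ is ready in round $t_0$. If rounds $t_0,\dots,t-1$ are accurate, then $p$ deploys an answer of its ladder in round $t$. If all rounds from $t_0$ on are accurate, then $p$ deploys the ladder's answers in order and keeps $y_L$ forever.*

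*Proof.* We follow the run for as long as the rounds are accurate. We show by induction that the answers appear in order, and that when $x_k$ is first deployed,
$$m_k\widehat\mu_{p,x_k}\ge w_k+s-\frac1{1-\lambda}.\tag{4}$$
For $k=1$ this follows from readiness.

We use two facts. Answers of the ladder that have not yet been deployed have equal weights. Moreover, their estimates are the same convex combination of their estimates at $t_0$ and their average rewards in the subsequent rounds.

*While $x_k$ is deployed.* Use the notation of Lemma A.2 for any block that starts at the first deployment of $x_k$, with $e,e',f$ multiplied by $m_k$. The set $Y_0$ and all earlier target audiences have size at least $m_k$. So the nominal totals give
$$e(x_k)\le w_k+s+\tfrac14+\delta,\qquad e(x_k)-e(y_k)\le g+2\delta\le2g.$$
By accuracy, $|f(x_k)-w_k|\le1/2$ and $f(x_k)-f(y_k)\le2g$. Together with (3) and (4), these bounds give
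$$s/2\le e(x_k)-f(x_k)\le2s.$$
For $b\notin\{x_k,y_k\}$ we have $f(x_k)-f(b)\ge z-1\ge2s/\lambda^2$. By Lemma A.2(i), only $y_k$ can replace $x_k$.

Each round increases $r$ by at most 2. So if $x_k$ were never replaced, some block would end with $r\in[1,3]$. With $a=x_k$ and $b=y_k$, the right side of (2) would then be at most
$$2g+6g-(1-\lambda)s/4<0,$$
a contradiction. Hence $y_k$ replaces $x_k$ after finitely many rounds.

*While $y_k$ is deployed.* Now consider blocks that start at the first deployment of $y_k$, and multiply $e,e',f$ by $m_{k+1}$. The set $Y_0$ and the earlier target audiences are larger than $Y_k$, and none gives $y_k$ a larger total. Therefore $e(y_k)\le\mu^\circ(Y_k,y_k)+\delta\le f(y_k)+2\delta$.

For $b\notin\{y_k,x_{k+1}\}$ we have
$$f(y_k)-f(b)\ge\eta-2\delta\ge\eta/2=2\delta/\lambda^2.$$
By Lemma A.2(i), only $x_{k+1}$ can replace $y_k$. In particular, $y_L$ is never replaced.

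Let $k<L$. Then $\eta/2\le f(x_{k+1})-f(y_k)\le2\eta$. As the block grows, $e'-f\to0$ for both answers, so $x_{k+1}$ does replace $y_k$. At that moment, (2) with $a=y_k$ and $b=x_{k+1}$ gives
$$0>-2\eta\lambda r-(1-\lambda)r\big(e'(y_k)-f(y_k)\big).$$
It follows that
$$e'(x_{k+1})>e'(y_k)>f(y_k)-\frac{2\eta}{1-\lambda}\ge w_{k+1}+s-\frac1{1-\lambda}.$$
This is (4) for $k+1$. □

### C.3 Proof of Theorem 4.1

Take ladders without ballast at prompts $2,\dots,K$. Add one host answer $h$, and $w+1$ users who get nominal reward 1 from $h$ only. The initial audience of each prompt $p\ge2$ is its set $Y_0$. All other users start at the host. Choose $\zeta\le\delta/|I|$.

Each ladder has $w+3z+2s+1\le w+4z$ users. By (3),
$$Kw\le|I|\le(K+\epsilon)w.$$
Every prompt $p\ge2$ is ready in round 1. As long as the host deploys $h$, each of these prompts receives exactly its target audience. So the rounds are accurate and Lemma C.1 applies.

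It remains to show that the host always deploys $h$. On its initial audience, $h$ has nominal total $w+1$ and every other answer $b$ has at most $z$. So $h$ is deployed first, and the initial estimate of $b$ satisfies
$$e(b)\le2z/w<1/(K+1).$$
Consider a block that starts in round 1 and in which the host deploys $h$. Easy users contribute equally to all nominal totals. Apart from them, $h$ collects $w+1$ per round and $b$ collects at most $w+1/4$. Hence $f(h)>f(b)$, and $f(h)\ge w/|I|\ge1/(K+1)$.

If $f(h)\ge e(h)$, Lemma A.2(i) gives $e'(h)>e'(b)$. Otherwise,
$$e'(h)\ge f(h)>\max\{e(b),f(b)\}\ge e'(b).$$
In both cases the host keeps $h$.

So the run settles with $h$ at the host and $y_L$ at each other prompt. Each final answer is strictly best for its audience, and user preferences are strict, so the equilibrium is strict. Finally,
$$W_0\ge Kw\ge(1-\epsilon)|I|,$$
$$W_\infty\le w+1+(K-1)\big(2z+s+\tfrac14\big)+\delta\le(1+\epsilon)w\le(1/K+\epsilon)|I|.$$
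The game has $O(KL)$ answers and $O(KL^2)$ users, where $L=O\big(K/(\epsilon\lambda^2(1-\lambda))\big)$. □

### C.4 Proof of Theorem 4.2

Let $n_0=1$ and $A=\{a,b,d_2,\dots,d_K\}$. User $i_1$ starts at prompt 1 and has nominal rewards 1 from $a$ and $\epsilon$ from $b$. For $p\ge2$, user $i_p$ starts at prompt $p$ and has nominal reward $\epsilon$ from $d_p$. A further $M>4/\epsilon$ users start at prompt 2 and give priority to $a$, then $d_2$. All other nominal rewards are zero. Take $\zeta$ sufficiently small.

Each prompt $p\ge2$ deploys $d_p$ forever. Indeed, user $i_p$ stays there and keeps the estimate of $d_p$ above $\epsilon/(M+1)-\zeta$, while the other estimates stay below $\zeta$.

Prompt 1 first deploys $a$ and attracts the $M$ users. The estimate of $a$ drops to at most $2/(M+2)+\zeta<\epsilon/2$. From then on, prompt 1 deploys $b$ to $i_1$ alone. As $\zeta\to0$,
$$\frac{W_\infty}{W_0}\to\frac{K\epsilon}{1+(K-1)\epsilon}<K\epsilon.\qquad\square$$

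### C.5 Proof of Theorem 4.3

The deterministic run has no ties and settles at a strict equilibrium with nonempty audiences. So there is $\gamma>0$ such that, in all rounds and at all prompts, the deployed answer's estimate exceeds all others by at least $\gamma$. No audience is ever empty, so $N^t_{p,a}\ge\lambda t$.

Generate random samples along this run. Let $\widetilde N$ and $\widetilde R$ be the sample count and reward sum of $(p,a)$ at the start of round $t$. Each is a sum of at most $n_0|I|Dt$ independent variables in $[0,1]$, and their means are $DN^t_{p,a}$ and $DR^t_{p,a}$.

By Hoeffding's inequality, both are within $\gamma\lambda Dt/5$ of their means, except with probability at most
$$4\exp\!\big(-2\gamma^2\lambda^2Dt/(25n_0|I|)\big).$$
When they are, $\widetilde R/\widetilde N\in[0,1]$ gives
$$\left|\frac{\widetilde R}{\widetilde N}-\widehat\mu^t_{p,a}\right|\le\frac{|\widetilde R-DR^t_{p,a}|+|\widetilde N-DN^t_{p,a}|}{DN^t_{p,a}}<\frac\gamma2.$$
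The failure probabilities sum to $e^{-\Omega(D)}$ over all $p$, $a$ and $t\ge1$. Outside these failures, induction on $t$ shows that the sampled dynamics follows the deterministic run. □

## D PROOF OF THEOREM 5.1 (SECTION 5)

We may assume $\kappa\le1$ and $(1+2\kappa)\lambda<1$. Constants in $O(\cdot)$ depend only on $\lambda$. Choose $\epsilon$ sufficiently small in terms of $\kappa$ and $\lambda$, with $1/\epsilon$ an integer, and put $n_0=\epsilon^{-2}$.

### D.1 Construction

Place ladders with parameter $\epsilon$ at prompts $2,\dots,K$. Only ladders 2 and 3 have ballast, denoted $B_2$ and $B_3$. The host answers are $\mathsf c,\mathsf b,\mathsf a$, in this order of priority. We add two kinds of users.

- *Fans.* The sets $F_{\mathsf a},F_{\mathsf b},F_{\mathsf c}$ get nominal reward 1 from the corresponding answer only. They give priority to the host answers. Their sizes are
$$|F_{\mathsf a}|=\lfloor(1-\epsilon)w/\lambda\rfloor,\qquad|F_{\mathsf b}|=\lceil(1+\kappa)\lambda w\rceil,\qquad|F_{\mathsf c}|=w.$$
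- *Crowds.* The sets $C_{\mathsf a}$ and $C_{\mathsf c}$ have sizes $M$ and $\epsilon n_0M$, and all their nominal rewards are zero. Each gives first priority to the corresponding answer and second priority to the answers of ladder 3.

We also change the priorities of $B_2$: ladder 2 comes first and ladder 3 second.

The initial audiences are as follows. Prompt 2 has $F_{\mathsf a}$ and its set $Y_0\setminus B_2$. Prompt 3 has its set $Y_0$, both crowds, and $B_2$. Each prompt $p\ge4$ has its set $Y_0$. The host has everyone else.

Let $q$ be the number of users outside the crowds and the ballast. The remaining parameters are chosen in this order: a large $M\ge q\epsilon^{-3}$, then $|B_2|$, then a large $|B_3|$, and finally a small $\zeta\le\delta/(2|I|)$.

### D.2 The Ladder Prompts

For small $\epsilon$ we have $|F_{\mathsf b}|+1<w<|F_{\mathsf a}|-1$. So in round 1 the host deploys $\mathsf c$, prompt 2 deploys $\mathsf a$, and every other prompt deploys its $x_1$.

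In that round, the audience of prompt 2 is exactly $F_{\mathsf a}\cup C_{\mathsf a}$. Each prompt $p\ge3$ gets its target audience, and prompt 3 also gets $B_2$. The host gets everyone else, including $C_{\mathsf c}$, $F_{\mathsf b}$ and $F_{\mathsf c}$.

Call a round $t\ge2$ *regular* if the host deploys $\mathsf a$ or $\mathsf b$ and every other prompt deploys an answer of its ladder. In a regular round:

- every ladder user is routed as in Appendix C.1, and all fans are at the host;
- $C_{\mathsf c}$ is at prompt 3;
- $C_{\mathsf a}$ is at the host if $\mathsf a$ is deployed, and at prompt 3 otherwise.

**Prompts $p\ge3$.** Initially, in round 1, and in regular rounds, the audience of prompt 3 is the required set plus at most $M^+=|C_{\mathsf a}|+|C_{\mathsf c}|+|B_2|$ users with zero nominal rewards. Nominal totals on these sets are at most $2w$. So the errors in the definitions of readiness and accuracy are at most $2wM^+/|B_3|+\zeta|I|$, which is at most $\delta$ for large $|B_3|$. No audience is larger than the initial one.

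Hence prompt 3 is ready in round 1, and round 1 and all regular rounds are accurate for it. The same holds for $p\ge4$, where there are no extra users.

**Prompt 2.** At the start of round 2, all answers other than $\mathsf a$ have weight
$$N_0=n_0|I^0_2|+\lambda(M+|F_{\mathsf a}|).$$
Computed with nominal rewards, their estimates are $n_0\mu^\circ(Y_0,\cdot)/N_0$, and $x_1$ has the largest. As $M\to\infty$, the nominal estimates satisfy
$$M\widehat\mu^2_{2,x_1}\to\frac{n_0(w+s+\eta)}\lambda,\qquad M\widehat\mu^2_{2,\mathsf a}\to n_0\big((1+\epsilon^2)|F_{\mathsf a}|+s\big).$$
The first limit is larger, since $(1+\epsilon^2)(1-\epsilon)<1$. So $x_1$ is deployed in round 2 when $M$ is large and $\zeta$ is small.

Choose $|B_2|$ so that this ladder has $m_1=\lfloor N_0/n_0\rfloor$, which is possible for large $M$. The error in the definition of readiness is then at most $2wn_0/N_0+\zeta|I|\le\delta$, again for large $M$. So prompt 2 is ready in round 2, and all regular rounds are accurate for it.

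By Lemma C.1, if rounds $2,\dots,t$ are regular, then every prompt $p\ge2$ deploys an answer of its ladder in round $t+1$.

### D.3 The Host

Let $k_t$ be the number of rounds up to $t$ in which the host deploys $\mathsf a$.

**Lemma D.1.** *For every $t\ge1$, rounds $2,\dots,t$ are regular and $k_t\le\epsilon t+1$.*

*Proof.* The claim holds for $t=1$. Assume it for $t$, and write $k=k_t$ and $T=n_0+t$. Note that $k+1=O(\epsilon T)$. Below, $R$, $N$ and $\widehat\mu$ refer to the host at the start of round $t+1$, and $\ell$ is any answer of any ladder.

By (3), the easy users, the users $o$ and the perturbation together contribute at most $\epsilon w$ to any total. The total of $\ell$ on the host's initial audience is also at most $\epsilon w$. The sets $F_{\mathsf b}$ and $F_{\mathsf c}$ have always been at the host, and $F_{\mathsf a}$ has been there since round 2. Therefore
$$\begin{aligned}R_{\mathsf a}&=wt+O(\epsilon wT),&R_{\mathsf b}&=(1+\kappa)\lambda wT+O(\epsilon wT),\\R_{\mathsf c}&=w(n_0+\lambda t)+O(\epsilon wT),&R_\ell&\le\lambda wt+O(\epsilon wT).\end{aligned}\tag{5}$$
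Counting the visits of the crowds gives
$$N_{\mathsf a}\ge M(\lambda\epsilon n_0+k),\qquad N_{\mathsf c}\ge M(\epsilon n_0+\lambda k),\qquad N_{\mathsf b}\le qT+\lambda M(\epsilon n_0+k).\tag{6}$$
The host has never deployed $\ell$, and it deploys at most one of $\mathsf a,\mathsf b$ per round. So
$$N_{\mathsf c}\ge N_\ell,\qquad N_{\mathsf a}+N_{\mathsf b}\le(1+1/\lambda)N_\ell.\tag{7}$$

*Step 1: no answer of a ladder is chosen.* By (5) and (7),
$$\max\{\widehat\mu_{\mathsf a},\widehat\mu_{\mathsf b}\}\ge\frac{R_{\mathsf a}+R_{\mathsf b}}{N_{\mathsf a}+N_{\mathsf b}}\ge\frac w{N_\ell}\Big(\lambda t+\frac{\kappa\lambda^2}2T-O(\epsilon T)\Big).\tag{8}$$
For small $\epsilon$ this exceeds $\widehat\mu_\ell$.

*Step 2: $\mathsf c$ is not chosen.* If $T\ge\epsilon^{-3}$, then $n_0\le\epsilon T$, so the right side of (8) also exceeds $\widehat\mu_{\mathsf c}$.

If $T<\epsilon^{-3}$, then $qT\le M\le\epsilon N_{\mathsf c}$. The ratio $(\epsilon n_0+k)/(\epsilon n_0+\lambda k)$ increases in $k$, and $k\le\epsilon t+1$. Using $\epsilon n_0=1/\epsilon$, we get from (6) and (5) that
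$$\frac{N_{\mathsf b}}{N_{\mathsf c}}\le\frac{\lambda T}{n_0+\lambda t}+O(\epsilon),\qquad\frac{R_{\mathsf b}}{R_{\mathsf c}}\ge\frac{(1+\kappa)\lambda T}{n_0+\lambda t}-O(\epsilon).$$
The second ratio exceeds the first by at least $\kappa\lambda-O(\epsilon)>0$. So $\widehat\mu_{\mathsf b}>\widehat\mu_{\mathsf c}$.

Steps 1 and 2, together with Appendix D.2, show that round $t+1$ is regular.

*Step 3: $\mathsf a$ is chosen rarely.* If $k\le\epsilon t$, then $k_{t+1}\le\epsilon(t+1)+1$ whichever answer is chosen. Suppose instead that $\epsilon t<k\le\epsilon t+1$. Since $q\le\epsilon^3M$ and $1\le\epsilon^2T$, the bounds (6) give
$$N_{\mathsf a}\ge\epsilon M(\lambda n_0+t),\qquad N_{\mathsf b}\le(1+O(\epsilon))\lambda\epsilon MT.$$
We have $\lambda n_0+t\ge\max\{t,\lambda T\}$, so (5) yields
$$\widehat\mu_{\mathsf a}\le(1+O(\epsilon))\frac w{\epsilon M}<(1+\kappa-O(\epsilon))\frac w{\epsilon M}\le\widehat\mu_{\mathsf b}.$$
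Hence $\mathsf b$ is chosen and $k_{t+1}=k$. □

### D.4 The Long-Run Utility

By Lemmas C.1 and D.1, every prompt $p\ge2$ eventually keeps its answer $y_L$. From then on, the host's audience is a fixed set $S$ under $\mathsf b$, and $S\cup C_{\mathsf a}$ under $\mathsf a$.

**The limit exists.** Put $\phi_t=k_t/t$. Dividing the sums in (1) by $t$ gives
$$\widehat\mu^{t+1}_{1,\mathsf a}-\widehat\mu^{t+1}_{1,\mathsf b}=\Psi(\phi_t)+o(1),$$
where $\Psi$ is a rational function with no pole in $[0,1]$. Since $\Psi(0)=(\mu(S,\mathsf a)-\mu(S,\mathsf b))/|S|>0$, it has finitely many zeros.

Suppose $\liminf\phi_t<\limsup\phi_t$. Choose a closed interval of positive length strictly between them on which $\Psi$ has no zero. For large $t$, the host makes the same choice whenever $\phi_t$ lies in this interval, so $\phi_t$ moves in only one direction there. But its steps tend to zero, and it must cross the interval infinitely often in both directions. This is a contradiction. So $\phi_t$ converges to some $\phi\le\epsilon$, and $W_\infty$ exists.

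**The ratio.** In a late round, the users other than the fans together receive at most $(K-1)(2z+s+1/4)+\delta\le\epsilon w$. Hence
$$W_\infty\le|F_{\mathsf b}|+\epsilon|F_{\mathsf a}|+O(\epsilon w)=\big((1+\kappa)\lambda+O(\epsilon)\big)w.$$
Initially,
$$W_0\ge|F_{\mathsf c}|+|F_{\mathsf a}|+(K-2)w-\delta\ge\big(K-1+1/\lambda-O(\epsilon)\big)w.$$
For small $\epsilon$ we conclude that
$$\frac{W_\infty}{W_0}\le(1+2\kappa)\frac{\lambda}{K-1+1/\lambda}=(1+2\kappa)\frac{\lambda^2}{1+(K-1)\lambda}<1.$$
The deployed answers are distinct in every round, so Lemma A.1 gives robustness and non-degeneracy. □
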